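# ON COUNTING THE STABLE STATES OF RANDOM HIGHER-ORDER NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Baldi and Venkatesh on the expected number of strongly stable states in a threshold network with Gaussian interactions of any fixed order. One tangent line is used to factor this number exactly into an explicit exponential and the mean of a random variable lying between 0 and 1. The asymptotic formula is then obtained by bounded convergence, with no tail estimates or large deviation theory. The constant factor is found in closed form, and the subcritical, critical and supercritical cases are covered together.

## 1 INTRODUCTION

In this article we return to the phase transition announced by Baldi and Venkatesh [3, Theorem 4]. Below a critical margin of stability, the expected number of stable states of a random network is asymptotic to a constant times a growing exponential. At the critical margin it has a positive limit, and above it the limit is zero. We take this sharp result as the main theorem of [3]. The other three theorems there are upper bounds for programmed networks, and are not treated here.

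The growth rate for ordinary fixed points was computed in the spin glass literature [12,8]. For pairwise interactions and zero margin, McEliece and Posner [9] derived a rigorous asymptotic formula from an exact expression for the probability of stability. Higher orders and margins are due to Baldi and Venkatesh [2,3,4]. The statement in [3] comes without proof, and the later treatment [4] proceeds, as we recall it, by Laplace's method. Large deviation arguments give the exponential rate for pairwise interactions [1] and, in recent work of McKenna and Wu [10], the rate and the critical margin for a much wider class of models. The rate alone determines neither the constant factor nor the behaviour at the critical margin.

We start, as in [10], from the classical representation of equicorrelated Gaussian variables by a shared component [7]. We also borrow exponential tilting [5], and the use of dominated convergence familiar from short proofs of Stirling's formula [11]. Our contribution is to tilt along a single tangent line, chosen independently of the size of the network. The result is an exact identity, equation (5), which replaces the estimates of Laplace's method by the observation that a concave function lies below its tangent.

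## 2 STABILITY

Fix an integer $d\ge1$ and let $n\ge d+2$. Attach independent $\mathcal N(0,1)$ weights $w_I$ to the subsets $I\subseteq\{1,\dots,n\}$ of size $d+1$. For a state $\mathbf u\in\{-1,1\}^n$ put

$$S_n^i=\sum_{I\ni i}w_I\prod_{j\in I}u_j,\qquad \sigma_n^2=\operatorname{Var}S_n^i=\binom{n-1}{d}.$$

Thus $S_n^i$ is the input to element $i$ multiplied by the state of that element.

**Definition 1** Let $\beta\ge0$. A state is *$\beta$-strongly stable* if $\min_i S_n^i\ge\beta\sigma_n$. The expected number of such states is denoted by $F_{n,d}(\beta)$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set $g(x)=\ln(2\Phi(x))$. All the constants are expressed through the solution $t$ of

$$g'(t)=\frac{t+\beta}{d},\tag{1}$$

whose existence and uniqueness are checked below. Put

$$\lambda=g'(t),\qquad \kappa=-g''(t),\qquad C(\beta)=g(t)-\tfrac12\lambda^2d .$$

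None of these depends on $n$. The following is the theorem of [3], with its constants made explicit.

**Theorem 1** For every fixed $d\ge1$ and $\beta\ge0$, as $n\to\infty$,

$$F_{n,d}(\beta)\sim k_d(\beta)\,2^{nc_d(\beta)},\qquad k_d(\beta)=\sqrt{\frac{e^{\kappa d}}{1+\kappa d}}>0,\qquad c_d(\beta)=\frac{C(\beta)}{\ln2}<1 .$$

There is a constant $\beta_d^*>0$ such that $c_d(\beta)$ is positive for $\beta<\beta_d^*$, zero for $\beta=\beta_d^*$, and negative for $\beta>\beta_d^*$. In these three cases $F_{n,d}(\beta)$ respectively grows exponentially, tends to $k_d(\beta_d^*)$, and tends to $0$.

## 3 ASYMPTOTICS

We first locate the zero of $C$, and then count the stable states.

## 3.1 THE CRITICAL MARGIN

We have $g'=\phi/\Phi>0$. Since $\phi'(x)=-x\phi(x)$,

$$-g''(x)=g'(x)\bigl(x+g'(x)\bigr)=\frac{g'(x)}{\Phi(x)}\int_{-\infty}^x(x-y)\phi(y)\,\mathrm dy>0 .\tag{2}$$

Equation (1) says that $\beta=d\cdot g'(t)-t$, and by (2) the right side has derivative less than $-1$ everywhere. So (1) has a unique solution $t$, which decreases continuously and strictly to $-\infty$ as $\beta$ increases.

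Equation (2) also shows that $\kappa=\lambda(t+\lambda)>0$ and that $g$ is concave. Let $R$ be the gap between $g$ and its tangent at $t$. Concavity and Taylor's formula give

$$g(t+y)=g(t)+\lambda y-R(y),\qquad R\ge0,\qquad R(y)=\tfrac12\kappa y^2+o(y^2)\ \text{ as }y\to0.\tag{3}$$

**Proposition 1** The function $C$ is strictly decreasing, is less than $\ln 2$, and vanishes at some $\beta_d^*>0$.

*Proof.* As $\beta$ increases, $t$ decreases, so $g(t)$ decreases and the positive number $\lambda$ increases. Hence $C$ is strictly decreasing. It is continuous, it satisfies $C<g(t)<\ln2$, and it tends to $-\infty$ because $g(t)$ does. At $\beta=0$ we have $t=\lambda d$, and (3) with $y=-t$ gives

$$0=g(0)\le g(t)-\lambda^2d<C(0).$$

The intermediate value theorem supplies $\beta_d^*$. ∎

## 3.2 THE EXPECTED COUNT

Let $Z$ be standard normal, and put

$$\varepsilon=\frac d{n-d-1},\qquad b=\beta\sqrt{1+\varepsilon},\qquad T=\sqrt\varepsilon\,Z-b .$$

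The following reduction is the known one (cf. [7,10]).

**Proposition 2** $F_{n,d}(\beta)=\mathbb E\,e^{ng(T)}$.

*Proof.* Let $v=\binom{n-2}{d}$. For any fixed state, the $S_n^i$ are centred and jointly Gaussian, with variances $\binom{n-1}{d}=v(1+\varepsilon)$ and covariances $\binom{n-2}{d-1}=v\varepsilon$. They therefore have the joint law of $\sqrt v\,(\sqrt\varepsilon Z-Z_i)$, where $Z,Z_1,\dots,Z_n$ are independent standard normals. Strong stability becomes the event that $Z_i\le T$ for all $i$. Given $Z$, this has probability $\Phi(T)^n$. Take expectations and sum over the $2^n$ states. ∎

*Proof of Theorem 1.* Completing the square in the density of $T$ shows that, for real $s$ and bounded measurable $f$,

$$\mathbb E\bigl[e^{sT}f(T)\bigr]=e^{-sb+s^2\varepsilon/2}\;\mathbb E f(T+s\varepsilon).\tag{4}$$

Insert (3), with $y=T-t$, into Proposition 2. Then apply (4) with $s=n\lambda$ and $f(x)=e^{-nR(x-t)}$. This gives the exact identity

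$$F_{n,d}(\beta)=e^{nA_n}\;\mathbb E\,e^{-nR(\sqrt\varepsilon Z+\delta_n)},\tag{5}$$

where

$$A_n=g(t)-\lambda(t+b)+\tfrac12n\varepsilon\lambda^2,\qquad \delta_n=n\varepsilon\lambda-(t+b).$$

By the definitions of $\varepsilon$ and $b$, and by (1),

$$n\varepsilon=d+(d+1)\varepsilon,\qquad t+b=\lambda d+\tfrac12\beta\varepsilon+O(\varepsilon^2).$$

Hence $\delta_n=O(1/n)$. Since $\lambda\bigl((d+1)\lambda-\beta\bigr)=\lambda(t+\lambda)=\kappa$, the same substitution gives $A_n=C(\beta)+\tfrac12\kappa\varepsilon+O(\varepsilon^2)$. The first factor in (5) is therefore asymptotic to $e^{nC(\beta)}e^{\kappa d/2}$.

In the second factor, the random variable lies between 0 and 1 because $R\ge0$. For each value of $Z$ we have $\sqrt n\,(\sqrt\varepsilon Z+\delta_n)\to\sqrt d\,Z$, so by (3) the variable tends to $e^{-\kappa dZ^2/2}$. Bounded convergence now yields

$$e^{-nC(\beta)}F_{n,d}(\beta)\;\longrightarrow\;e^{\kappa d/2}\;\mathbb E\,e^{-\kappa dZ^2/2}=\frac{e^{\kappa d/2}}{\sqrt{1+\kappa d}} .$$

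This is the asymptotic formula, and Proposition 1 gives the assertions about $c_d$. ∎

We add some remarks on the method and its scope.

1. In the integral of Proposition 2, the exponent divided by $n$ still depends on $n$, and this dependence matters. Replacing $\varepsilon$ by $d/n$ and $b$ by $\beta$ would lose the factor $e^{\kappa d/2}$. The usual Laplace argument follows the moving maximum, expands uniformly in a window around it, and bounds the integral outside the window. All three steps are absent here. The tangent is fixed, Taylor's formula is used only pointwise, and $R\ge0$ controls the whole line.

2. The constants agree with known values. For $d=1$ and $\beta=0$, equation (1) gives $t=\lambda\approx0.506$, so that $C(0)\approx0.1992$ and $k_1(0)\approx1.05$, in accordance with [9,12]. Solving $C(\beta)=0$ gives $\beta_1^*\approx0.3513$, the threshold in [6]. These numerical values play no part in the proof.

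3. The theorem, here as in [3], concerns expectations. By Markov's inequality, the probability that a $\beta$-strongly stable state exists is exponentially small when $\beta>\beta_d^*$. Existence with high probability below $\beta_d^*$ is a separate question (cf. [6]).

## 4 CONCLUSION

The fixed point theorem of Baldi and Venkatesh follows at full strength from the concavity of $\ln\Phi$, a completed square and bounded convergence. *Once one tangent line is removed from $\ln\Phi$, the expected number of strongly stable states is an explicit exponential times the mean of a bounded, pointwise convergent random variable.* This holds for every order and every margin, so the critical case needs no argument of its own.
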